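# On the Worst Activation Function for Multivariate Neural Network Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single hidden layer networks with $n$ neurons and $d$ inputs approximate functions of smoothness $\gamma$ with order $n^{-\gamma/d}$ if the activation function is infinitely differentiable and not a polynomial on some interval. We determine what remains of this bound when differentiability is replaced by a growth condition. Let $1\le p<\infty$ and $a>-1/\max\{p,2\}$. For every continuous non-polynomial activation function with $|\sigma(t)|\le C(1+|t|)^a$, a Jackson estimate holds in $L^p((0,1)^d)$ with $d$ replaced by
$$D=2+2a+\frac{2(d-1)}{\min\{p,2\}},$$
until the order $n^{-1/2}$ is reached. Our main result is the construction of an activation function in this class for which neither $D$ nor the exponent $1/2$ can be improved, although all weights are unrestricted. In particular, the worst exponent among bounded, continuous, non-constant activation functions is $\min\{\gamma/(d+1),1/2\}$ for $2\le p<\infty$ and $\min\{\gamma/(2d),1/2\}$ for $p=1$.

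## 1 Introduction

Given an activation function $\sigma:\mathbb R\to\mathbb R$, networks with $d$ inputs and one hidden layer of $n$ neurons compute the functions in
$$\mathcal M_n:=\Big\{\sum_{k=1}^n b_k\,\sigma(w_k\cdot x+c_k):\ b_k,c_k\in\mathbb R,\ w_k\in\mathbb R^d\Big\}.$$
For continuous $\sigma$, these functions are dense on compact sets exactly if $\sigma$ is not a polynomial [12]. The bounded, non-constant case is due to Hornik [10].

Error bounds ask more of $\sigma$. Building on work of Mhaskar and Pinkus (see [18, 19]), Goebbels [9, Theorem 2.1] estimated the error of best approximation by a modulus of smoothness,
$$E(\mathcal M_n,f)_p\le C\,\omega_r(f,n^{-1/d})_p,\tag{1.1}$$
provided that $\sigma$ is infinitely differentiable and not a polynomial on some interval. For the logistic function, he showed that the exponent is sharp by condensing lower bounds like those of Maiorov and Meir [15] to single counterexamples. For smooth activation functions, the same exponent has recently been obtained in Sobolev spaces with prescribed inner weights [8, 13].

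A well-chosen $\sigma$ can gain one dimension. On Sobolev classes in $L^2$ with $d\ge2$, the order $n^{-r/(d-1)}$ cannot be beaten by sums of ridge functions [14], and it is attained by a special sigmoid function [16]. We ask the opposite question: how many dimensions can be lost if the smoothness assumption behind (1.1) is dropped?

The closest earlier work is that of Siegel and Xu [21]. For targets with $\int(1+|\xi|)|\hat f(\xi)|\,d\xi<\infty$, they obtain Barron's $L^2$-order $n^{-1/2}$ [2] if $\sigma$ is periodic or decays faster than some power $|t|^{-1-\varepsilon}$. They obtain $n^{-1/4}$ for bounded $\sigma$ under a condition on its Fourier transform. Their later lower bounds for sigmoid functions of bounded variation [22] require bounded outer weights. The arbitrarily slowly approximable functions in [1] have no prescribed smoothness. We are not aware of earlier matching bounds for a class of activation functions that is defined by growth alone.

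Let $\mathcal A_a$ be the set of continuous non-polynomial functions $\sigma$ with $|\sigma(t)|\le C_\sigma(1+|t|)^a$, and let
$$D(p):=2+2a+\frac{2(d-1)}{\min\{p,2\}}.\tag{1.2}$$
For $1\le p<\infty$ and $a>-1/\max\{p,2\}$, we show that the best exponent guaranteed for all $\sigma\in\mathcal A_a$ and all $f$ of $L^p$-smoothness $\gamma$ is
$$\min\{\gamma/D(p),\,1/2\}.$$
Thus a bounded activation function can lose exactly one dimension in $L^2$. In $L^1$, it can double the dimension.

The direct estimate is proved in Section 2. It combines known tools: the ridgelet representation for tempered activation functions [4, 23], the Radon transform as used in [17], and Maurey's sampling lemma [20, 7].

The main work is in Section 3. There we construct an activation function as a series of compactly supported pieces, each of which acts like noise under every affine change of variable. A piece is almost orthogonal to the test functions chosen before it, and differently placed copies of it behave like independent random variables. Treating lacunary terms as independent is a classical idea. Here it has to be done uniformly in all weights, including nearly coinciding neurons with huge cancelling coefficients. The result is an inverse inequality, (3.9), from which counterexamples follow by a gliding hump argument as in [6, 9].

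## 2 Notation and Direct Estimates

Let $\Omega:=(0,1)^d$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $\langle f,g\rangle:=\int_\Omega fg$, and
$$E(\mathcal M_n,f)_p:=\inf_{g\in\mathcal M_n}\|f-g\|_p .$$
The modulus $\omega_r(f,\delta)_p$ is the supremum of the $L^p$-norms of the $r$th differences of $f$ with steps of length at most $\delta$, each taken over the set on which it is defined.

For $\gamma>0$, the class $\operatorname{Lip}(\gamma,p)$ consists of all $f\in L^p(\Omega)$, continuous if $p=\infty$, with $\omega_r(f,\delta)_p=O(\delta^\gamma)$ for an integer $r>\gamma$. By Marchaud's inequality, it does not depend on $r$. The Fourier transform is $\hat h(\xi)=\int h(x)e^{-i\xi\cdot x}dx$. Constants $C,c>0$ may depend on $d$ and $a$ and may change from line to line.

In this section, we fix $1\le p<\infty$ and put $\underline p:=\min\{p,2\}$, $\overline p:=\max\{p,2\}$ and $R:=\sqrt d+1$. We assume $a>-1/\overline p$ and $\sigma\in\mathcal A_a$. Constants may also depend on $p$, $r$ and $\sigma$.

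Let $\|\cdot\|_{\mathcal V}$ be the Minkowski functional of the closed convex hull of $\{g\in\mathcal M_1:\|g\|_{\overline p}\le1\}$ in $L^{\overline p}(\Omega)$. It satisfies the triangle inequality also for convergent series and integrals. Since $L^{\overline p}$ has type 2, Maurey's lemma [20, 7] gives
$$E(\mathcal M_n,h)_p\le E(\mathcal M_n,h)_{\overline p}\le C\,n^{-1/2}\|h\|_{\mathcal V}.\tag{2.1}$$

**Lemma 2.1.** *Let $\psi$ be real-valued with $\hat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$. Then, for $\rho>0$, unit vectors $\theta$ and $|y|\le R$,*
$$\|\psi(\rho(\theta\cdot x-y))\|_{\mathcal V}\le C_\psi(1+\rho)^a .$$

*Proof.* Because $\sigma$ is real-valued and not a polynomial, the support of the distribution $\hat\sigma$ meets $(0,\infty)$. Hence there is $\zeta\in C_c^\infty(0,\infty)$ with $\int\sigma\hat\zeta=1$. For $\lambda>0$ put
$$\alpha(\lambda,c):=\frac1{2\pi}\int_0^\infty\zeta(\xi)\,\xi\,\hat\psi(\lambda\xi)e^{-i\xi c}\,d\xi .$$
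This function vanishes for $\lambda$ outside a compact subset of $(0,\infty)$. It decays faster than any power of $c$, uniformly in $\lambda$. The substitution $\omega=\lambda\xi$ gives
$$\int_0^\infty\alpha(\lambda,s-\lambda t)\,d\lambda=\hat\zeta(s)\,\frac1{2\pi}\int_0^\infty\hat\psi(\omega)e^{i\omega t}d\omega .$$
We multiply by $\sigma(s)$, integrate and take real parts:
$$\psi(t)=2\int_0^\infty\!\!\int_{\mathbb R}\operatorname{Re}\alpha(\lambda,c)\,\sigma(\lambda t+c)\,dc\,d\lambda .$$
Now insert $t=\rho(\theta\cdot x-y)$. We have $|\sigma(\lambda t+c)|\le C(1+|c|)^{|a|}(1+|t|)^a$. The $L^{\overline p}(\Omega)$-norm of $(1+|t|)^a$ is at most $C(1+\rho)^a$. For $a<0$, this uses $a\overline p>-1$ and the fact that hyperplane sections of $\Omega$ have bounded measure. ∎

**Lemma 2.2.** *Let $K\ge1$, and let $H$ be a real-valued Schwartz function on $\mathbb R^d$ with $\hat H(\xi)=0$ for $|\xi|>2K$. Then*
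$$\|H\|_{\mathcal V}\le CK^{D(p)/2}\|H\|_{L^{\underline p}(\mathbb R^d)} .$$

*Proof.* Fix an integer $s>1+a$. We first show that every real $h\in C_c^\infty(-R,R)$ satisfies
$$\|h(\theta\cdot x)\|_{\mathcal V}\le CK^{1+a}\big(\|h\|_{L^1(\mathbb R)}+K^{-s}\|h^{(s)}\|_{L^1(\mathbb R)}\big).\tag{2.2}$$
Take $\psi$ as in Lemma 2.1 with $\sum_{k\in\mathbb Z}\hat\psi(2^{-k}\xi)=1$ for $\xi\ne0$. Let $\Psi$ be the Schwartz function with $\Psi^{(s)}=\psi$. Then $h$ is the uniformly convergent sum over $k\in\mathbb Z$ of
$$2^k\int h(y)\psi(2^k(t-y))\,dy=2^{k(1-s)}\int h^{(s)}(y)\Psi(2^k(t-y))\,dy .$$
We apply Lemma 2.1 to the left side if $2^k\le K$, and to the right side otherwise. Summation yields (2.2).

In polar coordinates, $H(x)=\int_{\mathbb S^{d-1}}h_\theta(\theta\cdot x)\,d\theta$ with real-valued functions
$$h_\theta(t):=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat H(\rho\theta)\,\beta(\rho/K)\,|\rho|^{d-1}e^{i\rho t}d\rho .$$
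Here $\beta\in C_c^\infty(\mathbb R)$ is even and equals one on $[-2,2]$.

For $0\le j\le s$, this formula defines a linear operator $H\mapsto h_\theta^{(j)}(t)$ from functions on $\mathbb R^d$ to functions on $\mathbb S^{d-1}\times\mathbb R$. By Plancherel's theorem, its $L^2$-norm is at most $CK^{j+(d-1)/2}$. Its $L^1$-norm is at most $CK^{j+d-1}$, because the compactly supported Lipschitz function $\rho^j|\rho|^{d-1}\beta(\rho)$ has an integrable Fourier transform. The Riesz–Thorin theorem and Hölder's inequality give
$$\int_{\mathbb S^{d-1}}\|h_\theta^{(j)}\|_{L^1(-R,R)}\,d\theta\le CK^{j+(d-1)/\underline p}\|H\|_{L^{\underline p}(\mathbb R^d)} .$$
Multiply $h_\theta$ by a function in $C_c^\infty(-R,R)$ that equals one on $[-\sqrt d,\sqrt d]$, apply (2.2), and integrate over $\theta$. ∎

**Theorem 2.1 (Activation Functions of Polynomial Growth).** *Let $1\le p<\infty$, $a>-1/\max\{p,2\}$, $\sigma\in\mathcal A_a$ and $D=D(p)$.*

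*(a) For each $r\in\mathbb N$ with $r<D/2$, all $f\in L^p(\Omega)$ and all $n\in\mathbb N$,*
$$E(\mathcal M_n,f)_p\le C\big[\omega_r(f,n^{-1/D})_p+n^{-r/D}\|f\|_p\big].$$

*(b) If $f\in\operatorname{Lip}(\gamma,p)$, then $E(\mathcal M_n,f)_p$ is $O(n^{-\gamma/D})$ for $\gamma<D/2$, $O(n^{-1/2}\log n)$ for $\gamma=D/2$, and $O(n^{-1/2})$ for $\gamma>D/2$.*

*Proof.* Let $r\in\mathbb N$ be arbitrary and put $\mu(\delta):=\omega_r(f,\delta)_p+\delta^r\|f\|_p$. By the equivalence of moduli and K-functionals [11], for $0<\delta\le1$ there is a function $g$ with
$$\|f-g\|_p+\delta^r\|g\|_{W_p^r(\Omega)}\le C\mu(\delta).$$
Stein's extension operator [24, Chapter VI] is linear and bounded on both $L^p$ and $W^r_p$. We multiply it by a fixed cut-off function and obtain an extension $F$ of $f$ with support in a fixed ball.

Define $F_k$ by $\hat F_k(\xi):=\hat F(\xi)\Theta(2^{-k}\xi)$. Here $\Theta$ is smooth, real and even, equals one for $|\xi|\le1$, and vanishes for $|\xi|\ge2$. Splitting $f=(f-g)+g$ with $\delta=2^{-k}$ shows that
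$$\|F-F_k\|_{L^q(\mathbb R^d)}\le C\mu(2^{-k})\quad\text{for }q\in\{p,\underline p\}.$$
We apply Lemma 2.2 to $F_0$ and to the differences $F_k-F_{k-1}$. With (2.1), we get for all $J\in\mathbb N_0$
$$E(\mathcal M_n,f)_p\le C\Big[\mu(2^{-J})+n^{-1/2}\sum_{k=0}^J2^{kD/2}\mu(2^{-k})\Big].$$
Choose $2^J\le n^{1/D}<2^{J+1}$. Then (a) follows from $\mu(2\delta)\le2^r\mu(\delta)$, and (b) follows from $\mu(\delta)=O(\delta^\gamma)$ for $r>\gamma$. ∎

Applied to cosines, (2.2) also gives
$$E(\mathcal M_n,f)_p\le Cn^{-1/2}\int(1+|\xi|)^{1+a}|\hat f(\xi)|\,d\xi .$$
For bounded, continuous, non-constant $\sigma$, this improves the order $n^{-1/4}$ of [21, Theorem 4] to $n^{-1/2}$.

## 3 Sharpness due to Counterexamples

We fix $a>-1/2$ and $G(t):=(1+t^2)^{a/2}$. For $z=(w,c)\in\mathbb R^{d+1}$ and a continuous function $\tau$, we define normalized neurons $\tau[z]$ by
$$\ell_z(x):=w\cdot x+c,\qquad v(z):=\int_\Omega G(\ell_z(x))\,dx,\qquad \tau[z]:=\frac{\tau\circ\ell_z}{v(z)} .$$
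If $|\tau|\le G$, then $\|\tau[z]\|_1\le1$. Moreover, $v(z)$ is bounded below by a positive multiple of $(1+|z|)^a$. This is clear for $a\le0$, and for $a>0$ it follows from the homogeneity of $\int_\Omega|\ell_z|^a$.

We use three further pieces of notation:

- $L_0^\infty$ is the space of functions in $L^\infty(\Omega)$ with integral zero.
- $A_k$ is the operator that averages over the dyadic cubes of side length $2^{-k}$.
- $\mathcal C$ is the Banach space of continuous functions on $\mathbb R^{d+1}$ that vanish at infinity and on $\{w=0\}$, with the sup-norm.

Let $\tau\in C_c^\infty(\mathbb R)$. Then $\tau[z]=0$ unless $|c|\le C_\tau(1+|w|)$. Hence
$$\tau[z]\ne0\quad\Longrightarrow\quad v(z)\ge c_\tau(1+|w|)^a.\tag{3.1}$$
Also, $\|\tau\circ\ell_z\|_1\le C_\tau/|w|$. Thus $z\mapsto\tau[z]$ is continuous with values in $L^1(\Omega)$ and tends to zero at infinity. In particular, its range is relatively compact, so that
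$$\sup_z\|\tau[z]-A_k\tau[z]\|_1\to0\quad(k\to\infty).\tag{3.2}$$
Furthermore, $u\mapsto(z\mapsto\langle\tau[z],u\rangle)$ is a bounded linear map from $L_0^\infty$ to $\mathcal C$.

Independence will come from the phase function $\Phi(t):=\exp(t^3)$. We give $\mathbb T:=\mathbb R/2\pi\mathbb Z$ the normalized Lebesgue measure.

**Lemma 3.1 (Equidistribution).** *Let $\mathcal K$ be a compact set of tuples $(z_1,\dots,z_m)$ of pairwise distinct points with all $w_i\ne0$. Let $\mathcal H\subset L^1(\Omega;C(\mathbb T^m))$ be relatively compact. Then, as $\lambda\to\infty$,*
$$\int_\Omega H\big(x,\lambda\Phi(\ell_{z_1}(x)),\dots,\lambda\Phi(\ell_{z_m}(x))\big)\,dx\to\int_\Omega\int_{\mathbb T^m}H(x,\vartheta)\,d\vartheta\,dx$$
*uniformly on $\mathcal K\times\mathcal H$.*

*Proof.* By density and compactness, it suffices to treat $H=h(x)e^{i\nu\cdot\vartheta}$ with $h\in L^1(\Omega)$ and $\nu\in\mathbb Z^m\setminus\{0\}$, and to work near one tuple of $\mathcal K$.

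The polynomials $0,\ell_{z_1}^3,\dots,\ell_{z_m}^3$ have pairwise non-constant differences, since the cubic and quadratic terms of $\ell_z^3$ determine $z$ when $w\ne0$. Their exponentials are therefore linearly independent, as one sees by comparing growth along a generic line. Thus the analytic phase $\sum_i\nu_i\Phi\circ\ell_{z_i}$ is not constant, and its gradient vanishes only on a closed null set.

Approximate $h$ in $L^1$ by a function in $C_c^\infty(\Omega)$ whose support avoids this set. For that function, one integration by parts gives $O(1/\lambda)$, uniformly for nearby tuples. ∎

The next lemma supplies one piece of the activation function. By (a), the piece is nearly invisible to given test functions. By (b), new test functions of norm $O(\sqrt m)$ can prescribe values on any $m$ of its neurons.

**Lemma 3.2 (Noise).** *There is an absolute constant $C_1$ with the following property. Let $n,k\in\mathbb N$ and $\eta>0$. Let $\mathcal W\subset L_0^\infty$ be compact, and let $\mathcal S$ be a compact subset of the unit ball of $\mathcal C$. Then there are $N\in C_c^\infty(\mathbb R)$ with $|N|\le G$ and a compact set $\mathcal T\subset L_0^\infty$, on which $A_k$ vanishes, such that:*

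*(a) $|\langle N[z],u\rangle|\le\eta$ for all $z\in\mathbb R^{d+1}$ and $u\in\mathcal W$.*

*(b) For $S\in\mathcal S$, $m\le n$ and $z_1,\dots,z_m\in\mathbb R^{d+1}$, there is $\psi\in\mathcal T$ with $\|\psi\|_\infty\le C_1\sqrt m$ and*
$$|\langle N[z_i],\psi\rangle-S(z_i)|\le\eta\quad(1\le i\le m).$$

*Proof.* We may assume that $\mathcal W$ contains all $A_k\psi$ with $\psi\in L_0^\infty$ and $\|\psi\|_\infty\le1$. Let $0<\varepsilon<1$. Constants in $O(\varepsilon)$ depend only on $n$ and $\mathcal W$, so that finally all such terms can be made smaller than $\eta$.

*Step 1: Definition of $N$.* Choose a compact set $Z_0\subset\{w\ne0\}$ outside of which $|S|\le\varepsilon$ for all $S\in\mathcal S$. Choose $V\in C_c^\infty(\mathbb R)$ with $0\le V\le G$ and $V=G$ on $\ell_z(\Omega)$ for all $z\in Z_0$. Then $\rho(z):=\int_\Omega V[z]$ lies in $[0,1]$ and equals one on $Z_0$. Therefore
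$$|S-\rho S|\le\varepsilon\quad\text{on }\mathbb R^{d+1}.\tag{3.3}$$
Choose $B$ so large that $|z|>B$ implies $z\notin Z_0$ and $\|V[z]\|_1\le\varepsilon$. Choose $\delta_1>0$ such that, for $|z|,|z'|\le B$ and $S\in\mathcal S$:

- $|z-z'|<\delta_1$ implies $|S(z)-S(z')|\le\varepsilon$;
- $|w|<\delta_1$ implies $z\notin Z_0$ and $\|V[z]-A_0V[z]\|_1\le\varepsilon$.

Fix an integer $L$ with $(n^2+1)L^{-1/2}\le\varepsilon$. In particular, $L\ge2n^2$. For $l=1,\dots,L$, we first choose a large frequency $\lambda_l$, as specified in Step 2. Then we choose $0<\delta_{l+1}\le\delta_l/2$ such that
$$|\cos(\lambda_l\Phi(\ell_z(x)))-\cos(\lambda_l\Phi(\ell_{z'}(x)))|\le1/L\tag{3.4}$$
whenever $x\in\Omega$, $|z|,|z'|\le B$ and $|z-z'|<\delta_{l+1}$. We put
$$N:=V\sin X,\qquad X:=L^{-1/2}\sum_{l=1}^L\cos(\lambda_l\Phi).$$

*Step 2: A random model.* Let $m\le n$ and $|z_1|,\dots,|z_m|\le B$. We call a level $l$ *good* if none of the numbers $|w_i|$ and $|z_i-z_{i'}|$ lies in $[\delta_{l+1},\delta_l)$. At most $n^2$ levels are not good.

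At a good level, an index $i$ is either *frozen*, $|w_i|<\delta_{l+1}$, or *active*, $|w_i|\ge\delta_l$. Because $2\delta_{l+1}\le\delta_l$, the relation $|z_i-z_{i'}|<\delta_{l+1}$ is an equivalence relation, and it never connects an active index with a frozen one. For each class $I$ of active indices, pick one of its points $z_I$. These points have mutual distances of at least $\delta_l$.

We obtain $\tilde X_i(x)$ from $X(\ell_{z_i}(x))$ by dropping the levels that are not good. At each good level, we also replace $z_i$ by $(0,c_i)$ if $i$ is frozen, and by $z_I$ if $i\in I$. By (3.4) and the choice of $L$,
$$\|N[z_i]-V[z_i]\sin\tilde X_i\|_1\le\varepsilon.\tag{3.5}$$
Next, we obtain random variables $X_i^*$ from $\tilde X_i$ by replacing the phases $\lambda_l\Phi(\ell_{z_I}(x))$ by independent variables $\vartheta_{l,I}$, uniformly distributed on $\mathbb T$. The $X_i^*$ do not depend on $x$.

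Let $H(x,y)$, $y\in\mathbb R^m$, be one of the functions
$$u(x)V[z_1](x)\sin y_1\qquad\text{or}\qquad\Big|\sum_ib_iV[z_i](x)\sin y_i-b_0\Big|,$$
where $u\in\mathcal W$, $\sum_{i\ge1}|b_i|\le1$ and $|b_0|\le2$. We claim that the $\lambda_l$ can be chosen, independently of $m$, the $z_i$ and $H$, such that
$$\Big|\int_\Omega H(x,\tilde X(x))\,dx-\int_\Omega\mathbb E\,H(x,X^*)\,dx\Big|\le\varepsilon.\tag{3.6}$$

To see this, randomize one good level at a time, starting with the highest. On reaching level $l$, condition on the variables of the higher levels. The integrand is then a function of $x$ and of the $m'\le n$ phases of level $l$. The higher levels and the frozen terms enter only through constants bounded by $\sqrt L$.

Hence, as all data vary, the integrand stays in a relatively compact subset of $L^1(\Omega;C(\mathbb T^{m'}))$ that is determined before $\lambda_l$ is chosen. The tuples $(z_I)_I$ stay in a compact set as in Lemma 3.1, determined by $B$ and $\delta_l$. By that lemma, a sufficiently large $\lambda_l$ makes the error of this replacement at most $\varepsilon/L$. This proves (3.6).

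*Step 3: Proof of (a).* For $|z|>B$ we have $\|N[z]\|_1\le\varepsilon$. Otherwise, (3.5) and (3.6) with $m=1$ give
$$\langle N[z],u\rangle=(\mathbb E\sin X_1^*)\,\langle V[z],u\rangle+O(\varepsilon).$$
If the index is active at all good levels, the expectation vanishes by symmetry. If not, then $|w|<\delta_1$, and $\langle V[z],u\rangle=O(\varepsilon)$ because $u$ has integral zero. Thus $\langle N[z],u\rangle=O(\varepsilon)$ in every case.

*Step 4: A lower bound in $L^1$.* We show, with an absolute constant $C_0$, that
$$\Big|\sum_{i=1}^mb_iS(z_i)\Big|\le C_0\sqrt m\,\inf_{b_0\in\mathbb R}\Big\|\sum_{i=1}^mb_iN[z_i]-b_0\Big\|_1+O(\varepsilon)\sum_{i=1}^m|b_i|\tag{3.7}$$
for all $S\in\mathcal S$, $m\le n$, $z_i\in\mathbb R^{d+1}$ and $b_i\in\mathbb R$. We may assume $\sum_{i\ge1}|b_i|\le1$ and $|b_0|\le2$. Indices with $|z_i|>B$ can be discarded at the cost of $O(\varepsilon)$.

Call an index *main* if it is active at the first good level, and let $\mathcal I$ be the set of classes of main indices at that level. All other indices satisfy $|S(z_i)|\le\varepsilon$. Main indices are active at every good level. They are never equivalent to other indices, and their classes become finer as the level increases.

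Fix $x$ and let $Y:=\sum_ib_iV[z_i](x)\sin X_i^*-b_0$. We reveal the variables $\vartheta_{l,I}$ one at a time, in order of increasing level, and consider the martingale of conditional expectations of $Y$. Put
$$\xi_{l,I}:=L^{-1/2}\cos\vartheta_{l,I},\qquad\beta:=\mathbb E\cos\xi_{l,I}\ge1-\frac1{4L}.$$
Then $\beta^L\ge3/4$ and $\mathbb E\sin(y+\xi_{l,I})=\beta\sin y$.

Let $I$ be a class of main indices at a good level $l$. All $i\in I$ share the same sum $y_{l,I}$ of the terms of $X_i^*$ from lower levels. The martingale difference belonging to $\vartheta_{l,I}$ is therefore $B_{l,I}\,e_{l,I}$, where
$$B_{l,I}:=\sum_{i\in I}b_iV[z_i](x),\qquad e_{l,I}:=\beta^{\,h}\big[\sin(y_{l,I}+\xi_{l,I})-\beta\sin y_{l,I}\big],$$
and $h$ is the number of good levels above $l$.

Clearly, $e_{l,I}^2\le4/L$. Omitting indices, the bracket equals $\cos y\sin\xi+\sin y\,(\cos\xi-\beta)$, and these two terms are orthogonal. Since $\mathbb E\cos^2y\ge1-\mathbb Ey^2\ge1/2$ and $\mathbb E\sin^2\xi\ge1/(4L)$, we get $\mathbb Ee_{l,I}^2\ge1/(16L)$.

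Let $Q:=L^{-1}\sum B_{l,I}^2$ and $W:=\sum B_{l,I}^2e_{l,I}^2$, where both sums run over the good levels and their classes of main indices. Then $W\le4Q$ and $\mathbb EW\ge Q/16$. Hence $\mathbb P(W\ge Q/32)\ge1/128$.

Burkholder's inequality [3, Theorem 3.1] states that the square function of a martingale with last term $Y$ exceeds $t>0$ with probability at most $3\,\mathbb E|Y|/t$. Our square function is at least $\sqrt W$. Thus $\mathbb E|Y|$ is at least an absolute multiple of $\sqrt Q$.

At least $L/2$ levels are good. At each of them there are at most $m$ classes, and these refine $\mathcal I$. By the Cauchy–Schwarz inequality,
$$\sum_{I\in\mathcal I}\Big|\sum_{i\in I}b_iV[z_i](x)\Big|\le\sqrt{2mQ}\le C_0\sqrt m\;\mathbb E|Y| .$$
We integrate over $x$ and use (3.5) and (3.6):
$$\sum_{I\in\mathcal I}\Big|\sum_{i\in I}b_i\rho(z_i)\Big|\le C_0\sqrt m\,\Big\|\sum_ib_iN[z_i]-b_0\Big\|_1+O(\varepsilon).$$
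Now (3.7) follows from (3.3), because $|S|\le1$ and $S$ varies by at most $\varepsilon$ on each class in $\mathcal I$.

*Step 5: Proof of (b).* Consider the vectors $(\langle N[z_i],\psi_0\rangle)_{i\le m}$ with $\psi_0\in L_0^\infty$ and $\|\psi_0\|_\infty\le C_0\sqrt m$. They form a compact convex set whose support function is the first term on the right of (3.7). By the separation theorem, one such $\psi_0$ satisfies
$$\langle N[z_i],\psi_0\rangle=S(z_i)+O(\varepsilon)\quad(1\le i\le m).$$
By (3.2), there is $k'>k$ with $\sup_z\|N[z]-A_{k'}N[z]\|_1\le\varepsilon$. Put $\psi:=(A_{k'}-A_k)\psi_0$. By Step 3,
$$\langle N[z],\psi_0-\psi\rangle=\langle N[z]-A_{k'}N[z],\psi_0\rangle+\langle N[z],A_k\psi_0\rangle=O(\varepsilon).$$
So (b) holds with $C_1:=2C_0$ and the finite-dimensional compact set
$$\mathcal T:=\{\psi:\ A_{k'}\psi=\psi,\ A_k\psi=0,\ \|\psi\|_\infty\le C_1\sqrt n\}.\qquad∎$$

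We also need resonance functions that correlate weakly with all neurons built from a fixed $\tau\in C_c^\infty(\mathbb R)$. A radial chirp serves for $p\ge2$. For $p<2$, we use scattered bumps, placed by a standard probabilistic argument (cf. [5]).

**Lemma 3.3 (Resonance Functions).** *For all integers $K\ge K_0\ge3$ there are $u_K,\tilde u_K\in C_c^\infty(\Omega)\cap L_0^\infty$ such that, for all multi-indices $\alpha$ and $1\le p\le\infty$,*
$$\|\partial^\alpha u_K\|_\infty\le C_\alpha K^{|\alpha|},\qquad\|u_K\|_2^2\ge c,$$
$$\|\partial^\alpha\tilde u_K\|_p\le C_\alpha K^{|\alpha|-(d-1)/p},\qquad\|\tilde u_K\|_2^2\ge cK^{1-d}.$$
*For each $\tau\in C_c^\infty(\mathbb R)$ there is $\Gamma(\tau)\ge1$ such that, for all $z$ and $K\ge K_0$,*
$$|\langle\tau[z],u_K\rangle|\le\Gamma(\tau)K^{-(d+1)/2-a},\qquad|\langle\tau[z],\tilde u_K\rangle|\le\Gamma(\tau)K^{-d-a}\log K .$$

*Proof.* Fix $s\in\mathbb N$ with $2s\ge1+a$. Let $U\in C_c^\infty(\Omega)$ and $u:=K^{-2s}\Delta^sU$, where $\Delta$ is the Laplacian. Suppose that the integrals of $U$ and $u$ over all hyperplanes are bounded in absolute value by $M$. (For $d=1$, these are point values.)

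We estimate once directly, and once after moving $\Delta^s$ onto $\tau\circ\ell_z$. For $w\ne0$, this gives
$$|\langle\tau\circ\ell_z,u\rangle|\le\frac{C_\tau M}{|w|}\min\{1,(|w|/K)^{2s}\}\le C'_\tau MK^{-1-a}(1+|w|)^a .$$
For $w=0$, the left side vanishes. With (3.1), we get
$$|\langle\tau[z],u\rangle|\le C''_\tau MK^{-1-a}.\tag{3.8}$$

Fix a real function $0\ne\zeta\in C_c^\infty(\Omega)$. To define $u_K$, take $U:=\zeta(x)\cos(K|x|^2)$. Then $u=\operatorname{Re}(\zeta_Ke^{iK|x|^2})$, where $\zeta_K$ is supported in $\operatorname{supp}\zeta$ and converges to $(-4|x|^2)^s\zeta$ in $C^\infty$. This yields the norm estimates for large $K$. On each hyperplane, $|x|^2$ has the form $t^2+|y|^2$ with fixed $t$ and Cartesian coordinates $y\in\mathbb R^{d-1}$. The Fresnel estimate
$$\Big|\int h(y)e^{iK|y|^2}dy\Big|\le CK^{-(d-1)/2}\|\hat h\|_{L^1}$$
shows that (3.8) applies with $M=CK^{-(d-1)/2}$.

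To define $\tilde u_K$, divide $\Omega$ into $K^d$ equal cubes. From each of the $K$ layers perpendicular to the first axis, choose one cube uniformly and independently. A slab of width $O(1/K)$ meets $O(K^{d-1})$ cubes. Hence the number $\xi$ of chosen cubes meeting it is a sum of independent indicators with $\mathbb E\xi=O(1)$, so that $\mathbb Ee^\xi=O(1)$.

There is a family of $O(K^d)$ such slabs with the property that every hyperplane section of $\overline\Omega$ lies in one of them. By Markov's inequality, some choice therefore makes every hyperplane meet only $O(\log K)$ chosen cubes. Let $x_1,\dots,x_K$ be their lower corners and put $U:=\sum_i\zeta(K(x-x_i))$. Then $u=\sum_i(\Delta^s\zeta)(K(x-x_i))$. The norm estimates follow since the supports are disjoint and $\Delta^s\zeta\ne0$. Finally, (3.8) applies with $M=CK^{1-d}\log K$. ∎

**Theorem 3.1 (Sharpness with Unrestricted Weights).** *Let $d\in\mathbb N$ and $a>-1/2$, and let $\varphi:\mathbb N\to(0,\infty)$ decrease to zero. There is an activation function $\sigma\in\mathcal A_a$ with the following properties.*

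*(a) For $0<\gamma\le(d+1+2a)/2$, there is $f\in\operatorname{Lip}(\gamma,\infty)$ with*
$$E(\mathcal M_n,f)_1\ne O\big(\varphi(n)\,n^{-\gamma/(d+1+2a)}\big).$$

*(b) For $1\le p<2$ and $0<\gamma\le D(p)/2$, there is $f\in\operatorname{Lip}(\gamma,p)$ with*
$$E(\mathcal M_n,f)_p\ne O\big(\varphi(n)\,(n\log^2n)^{-\gamma/D(p)}\big).$$

*(c) If $f\in\operatorname{Lip}(\gamma,1)$ for some $\gamma>0$, and $f$ is not almost everywhere constant, then for all sufficiently large $n$*
$$E(\mathcal M_n,f)_1\ge\varphi(n)\,n^{-1/2}.$$

*Proof. Step 1: Construction of $\sigma$.* We define functions $N_j\in C_c^\infty(\mathbb R)$ with $|N_j|\le G$ and put
$$\sigma_j:=\sum_{l=1}^j2^{-l}N_l,\qquad\sigma:=\lim_{j\to\infty}\sigma_j .$$
Then $\sigma$ is continuous, $|\sigma|\le G$, and $\sigma_j[z]\to\sigma[z]$ in $L^1(\Omega)$ for each $z$.

Let $\ell_{z_0}(x)=x_1-1/2$ and $u_0:=\operatorname{sgn}\ell_{z_0}$. Choose $N_1$ with $\langle N_1[z_0],u_0\rangle\ge1/2$. Put $K_1:=K_0$, $n_1:=k_1:=1$ and $\mathcal W_1:=\mathcal T_1:=\emptyset$. For $j\ge2$, we make the following choices in order.

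1. Put $\Gamma_j:=\Gamma(\sigma_{j-1})$ and $\varepsilon_j:=(j2^j\Gamma_j)^{-2}$. Choose an integer $K_j\ge jK_{j-1}$ with
$$\varphi(K_j)\le\varepsilon_j/j,\qquad\varepsilon_jK_j^{1+2a}\ge4\log^2K_j .$$

2. Choose $n_j>n_{j-1}$ with $n_j\ge K_j^{2d+2a}$ and $\varphi(n_j)\le4^{-j-1}$.

3. Using (3.2), choose $k_j>k_{j-1}$ with $2^{-k_j/j}\le4^{-j}n_j^{-1/2}$ and
$$2^jC_1\sqrt{n_j}\,\sup_z\|\sigma_{j-1}[z]-A_{k_j}\sigma_{j-1}[z]\|_1\le1/12 .$$

4. Let $\mathcal U_j$ consist of all $u\in L_0^\infty$ with $A_ju=u$ and $\|u\|_\infty\le1$, together with the two functions
$$\frac{K_j^{(d+1)/2+a}}{\Gamma_j}\,u_{K_j},\qquad\frac{K_j^{d+a}}{\Gamma_j\log K_j}\,\tilde u_{K_j}.$$
Every $u\in\mathcal U_j$ satisfies $|\langle\sigma_{j-1}[z],u\rangle|\le1$ for all $z$.

5. Define the compact set
$$\mathcal W_j:=\mathcal U_j\cup\{4(u-2^{j-1}\psi):u\in\mathcal W_{j-1},\ \psi\in\mathcal T_{j-1}\}.$$
Let $\mathcal S_j$ consist of the functions $z\mapsto\langle\sigma_{j-1}[z],u\rangle$, $u\in\mathcal W_j$, with their values truncated to $[-1,1]$. This is a compact subset of the unit ball of $\mathcal C$.

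6. Apply Lemma 3.2 to $n_j$, $k_j$, $\eta=1/12$, $\mathcal W_j$ and $\mathcal S_j$. Call the results $N_j$ and $\mathcal T_j$.

Since $u_0\in\mathcal W_j$ for all $j\ge2$, we have $\langle\sigma[z_0],u_0\rangle\ge1/4-1/24>0$. So $\sigma$ is not constant.

*Step 2: An inverse inequality.* We claim that, for $j\ge2$, $m\le n_j$, $g\in\mathcal M_m$ and $u\in\mathcal U_j$,
$$|\langle g,u\rangle|\le2^{j+1}C_1\sqrt m\;\|g-A_{k_j}g\|_1.\tag{3.9}$$
Let $z_1,\dots,z_m$ be the inner parameters of $g$. We correct $u$ successively until it annihilates these neurons. Starting with $h_j:=u$, we construct $h_l\in\mathcal W_l$ for $l\ge j$ such that
$$|\langle\sigma_{l-1}[z_i],h_l\rangle|\le1\quad(1\le i\le m).$$
If $h_l$ is given, the truncation in the definition of $\mathcal S_l$ does not change these $m$ values. By Lemma 3.2(b), there is $\psi_l\in\mathcal T_l$ with $\|\psi_l\|_\infty\le C_1\sqrt m$ such that the square bracket in
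$$\langle\sigma_l[z_i],h_l-2^l\psi_l\rangle=\big[\langle\sigma_{l-1}[z_i],h_l\rangle-\langle N_l[z_i],\psi_l\rangle\big]+2^{-l}\langle N_l[z_i],h_l\rangle-2^l\langle\sigma_{l-1}[z_i],\psi_l\rangle$$
is at most $1/12$ in absolute value. The same bound holds for the second term by Lemma 3.2(a). It holds for the third term by $A_{k_l}\psi_l=0$ and the choice of $k_l$. Thus $h_{l+1}:=4(h_l-2^l\psi_l)\in\mathcal W_{l+1}$ continues the construction.

The series $\psi:=\sum_{l\ge j}2^l4^{j-l}\psi_l$ converges in $L^\infty$, with
$$\|\psi\|_\infty\le2^{j+1}C_1\sqrt m,\qquad A_{k_j}\psi=0 .$$
Moreover, $4^{j-l}h_l\to u-\psi$ in $L^\infty$. Hence
$$\langle\sigma[z_i],u-\psi\rangle=\lim_{l\to\infty}4^{j-l}\langle\sigma_{l-1}[z_i],h_l\rangle=0\quad(1\le i\le m).$$
So $\langle g,u\rangle=\langle g,\psi\rangle=\langle g-A_{k_j}g,\psi\rangle$, whatever the outer weights of $g$ are. This proves (3.9).

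*Step 3: Proof of (c).* Since $f$ is not constant, there is a dyadic step function $u\in L_0^\infty$ with $\|u\|_\infty\le1$ and $\langle f,u\rangle>0$. It belongs to $\mathcal U_j$ for all large $j$. We may assume $\gamma<1$. Then, for $j\ge1/\gamma$,
$$\|f-A_{k_j}f\|_1\le C\omega_1(f,2^{-k_j})_1\le C_f\,2^{-k_j\gamma}\le C_f\,4^{-j}n_j^{-1/2}.$$
For $n_{j-1}<n\le n_j$ and $g\in\mathcal M_n$, inequality (3.9) yields
$$\langle f,u\rangle\le\big(1+2^{j+2}C_1\sqrt n\big)\|f-g\|_1+2C_1C_f\,2^{-j}.$$
For large $j$, we obtain $E(\mathcal M_n,f)_1\ge c_f2^{-j}n^{-1/2}$ with $c_f>0$. Because $\varphi(n)\le4^{-j}$, statement (c) follows.

If $\sigma$ were a polynomial, the non-constant function $f(x)=\sigma(x_1)\in\mathcal M_1$ would contradict (c). Thus $\sigma\in\mathcal A_a$.

*Step 4: Proof of (a) and (b).* We treat both cases together, with the following notation. Here $p'$ is the conjugate exponent of $p$.

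| | $q$ | $D$ | $f_j$ | $f_j^*$ | $\Lambda_j$ |
|---|---|---|---|---|---|
| (a) | $1$ | $d+1+2a$ | $u_{K_j}$ | $u_{K_j}$ | $1$ |
| (b) | $p$ | $D(p)$ | $K_j^{(d-1)/p}\tilde u_{K_j}$ | $K_j^{(d-1)/p'}\tilde u_{K_j}$ | $\log K_j$ |

By Lemma 3.3, $\|f_j\|_q\le C$, $\|f_j^*\|_{q'}\le C$ and $\langle f_j,f_j^*\rangle\ge c$. By (3.9), all $g\in\mathcal M_m$ with $m\le n_j$ satisfy
$$|\langle g,f_j^*\rangle|\le C\,2^j\Gamma_j\Lambda_jK_j^{-D/2}\sqrt m\,\|g\|_1 .$$
Put $\nu_j:=\lfloor\varepsilon_jK_j^D/(2\Lambda_j^2)\rfloor$. Since $2+2a\le D\le2d+2a$, we have $K_j\le\nu_j\le n_j/2$.

Let $g\in\mathcal M_{2\nu_j}$ with $\|f_j-g\|_q\le1$. Then $\|g\|_1\le C$, and the definition of $\varepsilon_j$ gives
$$c\le\langle f_j,f_j^*\rangle\le C\|f_j-g\|_q+C/j .$$
Hence there are $c_0>0$ and $j_0\ge2$ with $E(\mathcal M_{2\nu_j},f_j)_q\ge c_0$ for $j\ge j_0$.

For every $F\in L^q(\Omega)$ and $t>0$, we have
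$$E(\mathcal M_{\nu_j},F+tf_j)_q+E(\mathcal M_{\nu_j},F-tf_j)_q\ge E(\mathcal M_{2\nu_j},2tf_j)_q\ge2c_0t .$$
So we can successively choose signs $s_j\in\{-1,1\}$ such that the partial sum up to index $j$ of
$$f:=\sum_{j\ge j_0}s_jK_j^{-\gamma}f_j$$
has distance at least $c_0K_j^{-\gamma}$ from $\mathcal M_{\nu_j}$ in $L^q$. Because $K_{j+1}\ge(j+1)K_j$, the rest of the series has norm $o(K_j^{-\gamma})$. Therefore, for large $j$,
$$E(\mathcal M_{\nu_j},f)_q\ge\frac{c_0}2K_j^{-\gamma}\ge\frac{c_0}2\Big(\frac{\varepsilon_j}{4\nu_j\Lambda_j^2}\Big)^{\gamma/D}\ge\frac{c_0}8\,j\,\varphi(\nu_j)\,(\nu_j\Lambda_j^2)^{-\gamma/D}.$$
In the last step we used $\gamma/D\le1$ and $\varepsilon_j\ge j\varphi(K_j)\ge j\varphi(\nu_j)$. Since $\Lambda_j\le\log\nu_j$ in case (b), both lower bounds follow.

It remains to check the smoothness of $f$. Let $r>\gamma$. By Lemma 3.3, $\omega_r(f_j,\delta)\le C_r\min\{1,(K_j\delta)^r\}$, in the sup-norm in case (a) and in $L^p$ in case (b). Splitting the lacunary series at $K_j\delta=1$ gives $\omega_r(f,\delta)=O(\delta^\gamma)$ in the same norm. ∎

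## 4 Conclusions

Let $e(\sigma,\gamma,p)$ be the supremum of all $\alpha$ such that $E(\mathcal M_n,f)_p=O(n^{-\alpha})$ for every $f\in\operatorname{Lip}(\gamma,p)$. We combine Theorem 2.1 with Theorem 3.1 for $\varphi(n)=1/\log(n+1)$. For $1\le p<\infty$, $a>-1/\max\{p,2\}$ and $\gamma>0$, this gives
$$\min_{\sigma\in\mathcal A_a}e(\sigma,\gamma,p)=\min\Big\{\frac{\gamma}{2+2a+2(d-1)/\min\{p,2\}},\ \frac12\Big\}.$$
For given $d$ and $a$, a single activation function attains the minimum for all $\gamma$ and all admissible $p$.

In particular, estimate (1.1) does not extend to all bounded, continuous, non-constant activation functions. In $L^2$, every real number $D>d$ occurs as the exact effective dimension of some continuous activation function, which can be chosen bounded if $D\le d+1$. Also, the order $n^{-1/2}$ can be a barrier for every non-constant smooth target, including $f(x)=x_1$.

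The lower bounds in Theorem 3.1(a) and (c) hold all the more in the sup-norm, but we have not proved a direct estimate for $p=\infty$. For $\gamma<D(p)/2$, upper and lower bounds differ by an arbitrarily slowly decreasing factor if $p\ge2$ or $d=1$. In the remaining cases there is also a logarithmic factor, which comes from the random placement of the bumps. Our construction does not decide whether the logarithm in the lower bound for the logistic function in [9] can be removed.
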